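\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Flat Systems Whose Low-Order Outputs Leave Internal Dynamics of Almost Full Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat system need not have a flat output which depends on the state and the input only. We show that it may not even come close to having one. For all $n>m\geq2$, we construct a polynomial flat system with $n$ states and $m$ inputs such that every smooth, time-invariant, invertible output which involves at most $q$ derivatives of the input has, at generic points, internal dynamics of dimension at least $n-O(\log^2n+m(q+1)\log n)$. For fixed $m$ and $q$, such outputs thus linearize a vanishing fraction of the state as $n$ grows. The term $\log^2n$ is sharp for these systems, up to a factor depending on $m$. The proof extracts an invariant one-form of low order from any output with small internal dynamics, and shows that the system admits no such form.
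\end{abstract}

\section{INTRODUCTION}

Differential flatness, a notion due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, underlies many methods for trajectory planning and tracking. A system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs is flat if $x$ and $u$ can locally be recovered, without integration, from an $m$-tuple
\begin{equation}\label{eq:y}
y=\varphi(x,u,\dot u,\ldots,u^{(q)})
\end{equation}
and finitely many of its derivatives. We call any $m$-tuple \eqref{eq:y} an output of order at most $q$, and an $(x,u)$-output if $q=0$. Tests for flatness are available for static feedback linearizable systems \cite{JR}, driftless systems with two inputs \cite{MR}, and control-affine systems linearizable by one prolongation \cite{NR}, among others. Much of the remaining theory concerns $(x,u)$-flat outputs, see \cite{Pomet} and, for recent results, \cite{HGS,Hartl}. It is therefore natural to ask how much is lost by restricting the order.

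Martin, Murray and Rouchon \cite{MMR} suspected that the necessary order can grow with $n$. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS} proved that the flat system
\begin{equation}\label{eq:gks}
\dot x_1=u_1\,,\quad \dot x_2=u_2\,,\quad \dot x_3=x_1+\tfrac{u_2^2}{2u_1}
\end{equation}
has no $(x,u)$-flat output, and conjectured that there are analogous examples for every order. Their result is the closest predecessor of ours.

The loss can be measured. If a trajectory of an invertible output is prescribed, a certain number $\delta$ of first-order differential equations, the internal dynamics, remain to be integrated. We call $\delta$ the defect of the output. Flat outputs are those with $\delta=0$, cf.\ \cite{IMD}. Minimizing $\delta$ over all outputs corresponds to the defect of a system in the sense of \cite{FLMR}, and is the dynamic counterpart of finding a largest feedback linearizable subsystem \cite{Marino}.

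\begin{remark}
Every system with $\mathrm{rank}\,\partial_uf=m$, flat or not, has an output of defect $n-m$, consisting of $m$ suitable state components. For \eqref{eq:gks}, the restriction to $(x,u)$-outputs thus costs a single integration.
\end{remark}

We show that the cost can be almost the whole state dimension. Our systems have the form
\begin{equation}\label{eq:class}
\dot x=a(v)+A(v)x+b(v)w\,,
\end{equation}
where $u=(v,w)\in\R^{m-1}\times\R$. The system \eqref{eq:gks} takes this form with $v=u_2/u_1$ and $w=u_1$.

\begin{theorem}\label{thm:main}
Let $n>m\geq2$ and $p=\lceil\log_2n\rceil$. There is a polynomial system \eqref{eq:class} with the following properties.
\begin{enumerate}
\item[(a)] It has a polynomial flat output of order at most $n-2$, valid on an open dense set which contains equilibria.
\item[(b)] For every $q\geq0$, every smooth, locally defined, invertible output of order at most $q$ has, at generic points, a defect
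\begin{equation}\label{eq:bound}
\delta\geq n-4p^2-10m(q+1)p\,.
\end{equation}
\item[(c)] Near generic points, it has an $(x,u)$-output with a defect $\delta<n-(\ln n)^2/(9m)$.
\end{enumerate}
\end{theorem}

For fixed $m$ and $q$, the least defect of an output of order at most $q$ is therefore $n-\Theta(\log^2n)$, although the system is flat. For fixed $m$, it remains $(1-o(1))n$ as long as $q=o(n/\log n)$. Since \eqref{eq:bound} is positive for large $n$, the conjecture of \cite{GKS} follows for every order and every $m\geq2$. We have not optimized the constants, and \eqref{eq:bound} says nothing for small $n$.

For $m=2$ the system is explicit. For $m>2$, the maps $A$ and $b$ are explicit, and almost every polynomial $a$ of sufficiently high degree will do. Part (b) is proven in Section~\ref{sec:example}, and parts (a) and (c) in the appendix.

\section{PRELIMINARIES}

We work locally on the space with coordinates $(x,u,\dot u,\ldots)$. Functions are smooth, depend on finitely many coordinates and do not depend explicitly on time. One-forms are finite sums. Vector fields may have infinitely many components and act on functions as derivations. A statement holds at generic points if it holds on an open dense subset of the domain considered. We shrink the domain finitely many times, without further mention, so that the ranks which occur are constant.

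Let $D$ be the total time derivative along \eqref{eq:sys}, and write $h^{(j)}=D^jh$. For a vector field $\xi$, put
\[
\nabla\xi=[\xi,D]=\xi D-D\xi\,.
\]
The binomial theorem gives
\begin{align}
\xi h^{(j)}&=\textstyle\sum_{l=0}^j\binom jl D^l\big((\nabla^{j-l}\xi)h\big)\,,\label{eq:bin1}\\
(\nabla^k\xi)h&=\textstyle\sum_{l=0}^k(-1)^l\binom kl D^l\big(\xi h^{(k-l)}\big)\,.\label{eq:bin2}
\end{align}
Both formulas also hold for a one-form $h$, with $D$ acting by the Lie derivative $L_D$ and the other fields by contraction. By \eqref{eq:bin2}, if $\xi h^{(l)}=0$ for all $l<j$, then
\begin{equation}\label{eq:shift}
\begin{aligned}
(\nabla^k\xi)h^{(l)}&=0\quad\text{for }k+l<j\,,\\
(\nabla^j\xi)h&=\xi h^{(j)}\,.
\end{aligned}
\end{equation}
Our vector fields need not have flows. Instead, we use the \emph{formal flow} of $\xi$ at a point $P$, the algebra homomorphism
\[
h\mapsto\textstyle\sum_{k\geq0}(\xi^kh)(P)\,\tau^k/k!\ \in\R[[\tau]]\,.
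\]
It maps every function annihilated by $\xi$ to a constant.

\begin{definition}
An output \eqref{eq:y} is invertible if the differentials of the components of $y,\dot y,\ddot y,\ldots$ are linearly independent at every point of its domain. Its defect $\delta$ is the codimension of their span in $\Span{\dd x,\dd u,\dd\dot u,\ldots}$.
\end{definition}

The defect can be computed with the dynamic extension algorithm \cite{DM,DGM}, which we derive in the form needed below. Let $y$ be invertible and of order at most $q$, and put $\Y_s=\Span{\dd y,\ldots,\dd y^{(s)}}$. We start with the state and the input
\[
z_0=(x,u,\ldots,u^{(q-1)})\,,\qquad \nu_{-1}=u^{(q)}\,,
\]
and let $\mu_{-1}$ be empty. At step $s\geq0$, the system has the state $z_s$ and the input $(\dot\mu_{s-1},\nu_{s-1})$. The functions $y,\ldots,y^{(s-1)}$ depend on $z_s$ only, $y^{(s)}$ depends on $z_s$ and the input, and $\dot\mu_{s-1}$ consists of components of $y^{(s)}$.

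Let $\sigma_s$ be the rank of $y^{(s)}$ with respect to the input. Extend $\dot\mu_{s-1}$ to a tuple $\mu_s$ of $\sigma_s$ components of $y^{(s)}$ which has this rank. Then select a tuple $\nu_s$ of $m-\sigma_s$ components of $\nu_{s-1}$ such that $(\mu_s,\nu_s)$ is a new input. The functions
\begin{equation}\label{eq:coord}
z_s,\ \mu_s,\ \nu_s,\ \dot\mu_s,\ \dot\nu_s,\ \ldots
\end{equation}
are local coordinates, in which $y^{(s)}$ depends on $z_s$ and $\mu_s$ only. Prolonging $\mu_s$, i.e., setting $z_{s+1}=(z_s,\mu_s)$, completes the step. The ranks $\sigma_s$ are nondecreasing. If $\sigma_s=\sigma_{s-1}$, then $\mu_s=\dot\mu_{s-1}$ and $\nu_s=\nu_{s-1}$.

\begin{proposition}\label{prop:defect}
Let $\kappa_s=\sum_{j=0}^s(m-\sigma_j)$. At generic points,
\begin{equation}\label{eq:kappa}
\dim(\Span{\dd z_0}\cap\Y_s)=\kappa_s\,.
\end{equation}
Only finitely many $\sigma_s$ are less than $m$. If $S$ is the last such index ($S=-1$ if there is none), then
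\begin{equation}\label{eq:delta}
\delta=n+mq-\kappa_S\,.
\end{equation}
\end{proposition}
\textit{Proof.} By construction, $\Span{\dd z_0}+\Y_s=\Span{\dd z_{s+1}}$, which has dimension $n+mq+\sum_{j\leq s}\sigma_j$. Together with $\dim\Y_s=m(s+1)$, this gives \eqref{eq:kappa}. In particular, $\kappa_s\leq n+mq$, so $S$ is finite. The functions $z_{S+1},y^{(S+1)},y^{(S+2)},\ldots$ are coordinates, and $y,\ldots,y^{(S)}$ are independent functions of $z_{S+1}$. The derivatives of $y$ can thus be completed to coordinates by a tuple $\zeta$ of $\dim z_{S+1}-m(S+1)=n+mq-\kappa_S$ functions of $z_{S+1}$.\hfill$\square$

The equations $\dot\zeta=G(\zeta,y,\ldots,y^{(S+1)})$ obtained in this way are the internal dynamics.

\section{EXAMPLE}\label{sec:example}

\subsection{The System}

The main part of $A$ is a Carleman linearization \cite{Carleman} of the short integrator chain
\begin{equation}\label{eq:chain}
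\dot\chi_1=v_1\,,\quad\dot\chi_2=\chi_1\,,\quad\ldots\,,\quad\dot\chi_p=\chi_{p-1}\,.
\end{equation}
There are $\binom{2p}{p}\geq2^p\geq n$ monomials in $\chi$ of degree at most $p$. Give $\chi_j$ the weight $j$, list these monomials by nondecreasing weight, and collect the first $n$ of them in a column $\pi(\chi)$. Then $e=\pi(0)$ is the first unit vector. Differentiation along \eqref{eq:chain} lowers the weight and does not raise the degree. Hence
\begin{equation}\label{eq:carleman}
\tfrac{\dd}{\dd t}\pi(\chi)=A^\circ(v_1)\pi(\chi)
\end{equation}
with a strictly lower triangular matrix $A^\circ$ which is affine in $v_1$. With $M=2p^2$, we set
\begin{equation}\label{eq:Ab}
\begin{aligned}
A(v)&=A^\circ(v_1)+v_1^{M+1}\,\mathrm{diag}(1,2,\ldots,n)\,,\\
b(v)&=e+\textstyle\sum_{\alpha=1}^{m-1}\big(v_\alpha^{M+1},\ldots,v_\alpha^{M+n}\big)^T.
\end{aligned}
\end{equation}
From now on, $f$ is the right-hand side of \eqref{eq:class} with these data and with a polynomial $a$ as in the following lemma, which is proven in the appendix.

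\begin{lemma}\label{lem:a}
The polynomial $a$ can be chosen such that $Cf(x,u(\tau))$ is nonconstant for every $x\in\R^n$, every $C\in\R^{m\times n}$ of rank $m$, and every formal curve $u(\tau)=(v(\tau),w(\tau))\in\R[[\tau]]^m$ with $v'(0)\neq0$. For $m=2$, one may take
\[
a(v)=(v^L,v^{2L},\ldots,v^{nL})^T,\qquad L=2M+n+2\,.
\]
\end{lemma}

For a given function $v(t)$, the system is affine in $(x,w)$. The columns of its controllability matrix \cite{SM} are
\begin{equation}\label{eq:beta}
\beta_0=b\,,\qquad\beta_{j+1}=A\beta_j-D\beta_j\,,
\end{equation}
where $\beta_j$ is a polynomial in $v,\ldots,v^{(j)}$. An arbitrary row vector can annihilate $n-1$ of these columns. The purpose of $A^\circ$ is to stop a row vector of low order much earlier.

\begin{lemma}\label{lem:span}
Let $Q\geq0$ and $k=p(Q+2p)$. If a row $c$ of functions of order at most $Q$ satisfies $c\beta_0=\dots=c\beta_k=0$ on an open set, then $c=0$ there.
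\end{lemma}
\textit{Proof.} Expand $\beta_0,\ldots,\beta_k$ as polynomials in the variables $v^{(l)}$ with $l>Q$, and collect the coefficient vectors in a polynomial matrix $B(v,\ldots,v^{(Q)})$. Since $c$ does not depend on these variables, $cB=0$. It suffices to show that $B(0)$ has rank $n$, because $B$ then has rank $n$ on a dense set.

Let $c^0$ be a constant row with $c^0B(0)=0$. For $\theta\in\R^p$, consider the input
\[
v_1(t)=\textstyle\sum_{i=1}^p\theta_it^{Q+i}\,,\qquad v_\alpha(t)=0\quad(\alpha>1)\,.
\]
Its derivatives up to order $Q$ vanish at $t=0$, so $c^0\beta_j=0$ at $t=0$ for $j\leq k$. Since $(M+1)(Q+1)>k$, these values of $\beta_j$ do not change if $(A,b)$ is replaced by $(A^\circ,e)$. We make this replacement. Let $\bar c(t)$ solve $\dot{\bar c}=-\bar cA^\circ$ with $\bar c(0)=c^0$. Then $\tfrac{\dd}{\dd t}(\bar c\beta_j)=-\bar c\beta_{j+1}$, and therefore
\begin{equation}\label{eq:vanish}
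\bar c(t)e=O(t^{k+1})\,.
\end{equation}
By \eqref{eq:carleman}, $\bar c\,\pi(\chi)$ is constant along every solution of \eqref{eq:chain}. The solution which vanishes at a given time $t$ has the initial value $I(t)$ with
\[
I_j(t)=\frac{(-1)^j}{(j-1)!}\sum_{i=1}^p\frac{\theta_i\,t^{Q+i+j}}{Q+i+j}\,,\quad j=1,\ldots,p\,.
\]
Thus $\bar c(t)e=c^0\pi(I(t))$. This is a polynomial in $t$ of degree at most $p(Q+2p)=k$, and by \eqref{eq:vanish} it is zero. The Cauchy matrix $\big(1/(Q+i+j)\big)_{i,j}$ is invertible, so $I(1)$ runs through $\R^p$ as $\theta$ does. Hence $c^0\pi$ is the zero polynomial, and $c^0=0$.\hfill$\square$

\subsection{The Lower Bound}

Lemma~\ref{lem:span} suffices to treat outputs of the special form $(v,cx)$, with $c$ depending on $v$ and its derivatives. A general output may mix $x$, $v$, $w$ and the input derivatives nonlinearly in all of its components. We show that a small defect nevertheless produces a row $c$ to which the lemma applies.

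\textit{Proof of Theorem~\ref{thm:main}(b).} Apply the extension algorithm to an invertible output $y$ of order at most $q$. By \eqref{eq:delta}, we have to bound $\kappa_S$ from above.

\textit{\textbf{Step 1.} Reduction to one remaining input.} Suppose that
\begin{equation}\label{eq:hyp}
s\geq q+1\quad\text{and}\quad\kappa_{s-q-1}\geq m(q+1)\,.
\end{equation}
In the coordinates \eqref{eq:coord}, let $\xi$ be the partial derivative with respect to a component of $\nu_s$. We claim that
\begin{equation}\label{eq:ruling}
\xi v^{(q)}=0\,.
\end{equation}
The argument is in the spirit of the ruled manifold criterion \cite{Sluis,Rouchon}.

Put $r=s-q-1$ and $\eta=\nabla^q\xi$. The field $\xi$ annihilates $y,\ldots,y^{(s)}$ and $z_0$, hence also $x,\ldots,x^{(q)}$. By \eqref{eq:shift},
\begin{equation}\label{eq:eta}
\eta x=0\,,\qquad\eta u=\xi u^{(q)}\,,
\end{equation}
and both $\eta$ and $\nabla\eta$ annihilate $y,\ldots,y^{(r)}$. By \eqref{eq:kappa}, the codistribution $\Omega=\Span{\dd x}\cap\Y_r$ has dimension at least $\kappa_r-mq\geq m$. For $c\,\dd x\in\Omega$, the form $L_\eta(c\,\dd x)=(\eta c)\dd x$ lies in $\Y_r$, and thus again in $\Omega$.

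Choose a basis of $\Omega$ whose coefficient matrix contains an identity matrix in certain columns. The derivatives of its rows along $\eta$ belong to $\Omega$ and vanish in these columns, so they are zero. Let $C$ consist of $m$ of these rows. Then $\eta C=0$, and since $\nabla\eta$ annihilates $\Omega$,
\[
\eta(Cf)=C\,\eta f=C\,(\nabla\eta)x=0\,.
\]
The formal flow of $\eta$ therefore maps $x$, $C$ and $Cf(x,u)$ to constants. Lemma~\ref{lem:a} gives $\eta v=0$, which is \eqref{eq:ruling}.

The tuple $\nu_s$ consists of components of $u^{(q)}$, and by \eqref{eq:ruling} none of them belongs to $v^{(q)}$. Under \eqref{eq:hyp}, we thus have either $\sigma_s=m$, or $\sigma_s=m-1$ and $\nu_s=w^{(q)}$. Consequently, \eqref{eq:hyp} fails whenever $\sigma_s\leq m-2$, and then $\kappa_s<2m(q+1)$. Each of the other indices $s\leq S$ contributes one to $\kappa_S$, so
\begin{equation}\label{eq:kappaS}
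\kappa_S\leq2m(q+1)+S\,.
\end{equation}
It remains to bound $S$. Put
\[
s_0=(m+1)(q+1)-1\,,\qquad Q=s_0+(m+1)q\,,
\]
and assume for the moment that $S\geq2Q$.

\textit{\textbf{Step 2.} Functions of high relative degree.} The index $s_0$ satisfies \eqref{eq:hyp}, because $\kappa_j\geq j+1$ for $j\leq S$. Hence $\sigma_s=m-1$ for $s_0\leq s\leq S$. We use the coordinates \eqref{eq:coord} with $s=s_0$ and drop this subscript, so that $\nu=w^{(q)}$. Call a function \emph{free} if, in these coordinates, it does not depend on $\nu,\dot\nu,\ldots$ The functions $y^{(j)}$ are free for $j\leq S$, and they depend on $z$ only for $j<s_0$.

For $\alpha=1,\ldots,m-1$ and $k\geq0$, define
\begin{align*}
V^\alpha_{-k}&=\partial/\partial\mu_\alpha^{(k)}\,,& V^\alpha_k&=\nabla^kV_0^\alpha\,,\\
N_{-k}&=\partial/\partial\nu^{(k)}\,,& N_k&=\nabla^kN_0\,,
\end{align*}
where $\mu_\alpha$ now denotes a component of $\mu$. Since $\dot z$ depends on $(z,\mu,\nu)$ only, we have $\nabla V^\alpha_k=V^\alpha_{k+1}$ and $\nabla N_k=N_{k+1}$ for all integers $k$. We claim that
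\begin{equation}\label{eq:key}
N_i\big(V_k^\alpha y^{(j)}\big)=0\quad\text{if }i,j,k\geq0,\ i+j+k\leq S/2\,.
\end{equation}

Fix $\alpha$ and a component $h$ of $y$, and let $\gamma_k=V_k^\alpha h$. Since $h$ depends on $z$ only, $\gamma_k=0$ for $k\leq0$. For $d,j\geq0$, formula \eqref{eq:bin1} therefore reads
\begin{equation}\label{eq:gamma}
V^\alpha_{d-j}h^{(j)}=\textstyle\sum_{l=0}^d\binom jl D^l\gamma_{d-l}\,.
\end{equation}
Let $2d\leq S$ and $j=d,\ldots,2d$. Then the left-hand side is a partial derivative of a free function, and hence free. The square matrix with the entries $\binom jl$, $d\leq j\leq2d$, $0\leq l\leq d$, is invertible, because $\binom jl$ is a polynomial in $j$ of degree exactly $l$. So each $D^l\gamma_{d-l}$ is free. In other words, $D^l\gamma_k$ is free whenever $l+k\leq S/2$.

Using \eqref{eq:gamma} with $d=j+k$, we see that $D^l(V^\alpha_kh^{(j)})$ is free, and thus annihilated by $N_0$, for $l+j+k\leq S/2$. Now \eqref{eq:key} follows from \eqref{eq:shift}.

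\textit{\textbf{Step 3.} An invariant one-form.} Let $X_i=N_{q+i}$ and $K=\lfloor S/2\rfloor-Q$. We construct a form $\omega=c\,\dd x$, with $c$ nowhere zero and of order at most $Q$, such that
\begin{equation}\label{eq:inv}
\omega(X_i)=0\,,\quad L_{X_i}\omega=0\qquad(0\leq i\leq K)\,.
\end{equation}
Now let $r=(m-1)q$ and $E=s_0+q$, so that $r<s_0$ and $r+E=Q-q$. We look for
\[
\omega=\textstyle\sum_{j=0}^rg_j\,\dd y^{(j)}
\]
with rows $g_j$ of length $m$ such that $\omega(V_k^\alpha)=0$ for all $\alpha$ and all $k\leq E$.

For $k<s_0-r$, these conditions hold automatically, by \eqref{eq:shift} and because $y,\ldots,y^{(s_0-1)}$ depend on $z$ only. There remain
\[
(m-1)(q+r+1)=m(r+1)-1
\]
homogeneous linear equations for $m(r+1)$ unknowns. Their coefficients are components of $V_k^\alpha y^{(j)}$ with $k\geq0$ and $j+k\leq Q-q$. By \eqref{eq:key}, these are annihilated by $X_0,\ldots,X_K$. They also have order at most $Q$. Indeed, $V_0^\alpha y^{(l)}$ vanishes for $l<s_0$, and for $s_0\leq l\leq S$ it is a function of $z_{l+1}$, which has order at most $q+l$. By \eqref{eq:bin2}, $V_k^\alpha y^{(j)}$ then has order at most $q+j+k\leq Q$.

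Cramer's rule provides a nowhere vanishing solution $(g_0,\ldots,g_r)$ which is polynomial in these coefficients. The $g_j$ thus have order at most $Q$ and are annihilated by $X_0,\ldots,X_K$. The form $\omega$ vanishes nowhere, since $y$ is invertible. As $y,\ldots,y^{(S)}$ are free, \eqref{eq:shift} shows that $N_ky^{(j)}=0$ for $j\leq r$ and all $k\leq S-r$. Both $q+K$ and $E$ are at most $S-r$. This proves \eqref{eq:inv}, and also $\omega(N_k)=0$ for $k\leq E$.

We still have to show that $\omega\in\Span{\dd x}$. By \eqref{eq:bin1} for one-forms, $L_D^E\omega$ annihilates all $V_k^\alpha$ and $N_k$ with $k\leq0$. Hence
\[
L_D^E\omega\in\Span{\dd z}\subset\Span{\dd x,\dd u,\ldots,\dd u^{(E-1)}}\,.
\]
If $\omega$ involved some $\dd u^{(l)}$, with $l\geq0$ maximal, then $L_D^E\omega$ would involve $\dd u^{(l+E)}$ with the same coefficient. So $\omega=c\,\dd x$, and $c=\sum_jg_j\,\partial_xy^{(j)}$ has order at most $Q$.

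\textit{\textbf{Step 4.} Identification of the fields $X_i$.} By \eqref{eq:ruling} and \eqref{eq:eta} with $\xi=N_0$, we have $X_0x=0$, $X_0v=0$ and $X_0w=1$. Moreover, $X_{i+1}=\nabla X_i$ gives
\begin{equation}\label{eq:rec}
X_{i+1}x=(A-D)(X_ix)+b\,X_iw+\partial_vf\,X_iv\,.
\end{equation}
We show by induction on $i=1,\ldots,K$ that
\begin{equation}\label{eq:ind}
\begin{gathered}
X_ix=\beta_{i-1}+\textstyle\sum_{j<i-1}\lambda_{ij}\beta_j\,,\\
c\beta_{i-1}=0\,,\qquad c\,\dd\beta_{i-1}=0\,,\qquad X_iv=0
\end{gathered}
\end{equation}
with some functions $\lambda_{ij}$.

The first identity follows from \eqref{eq:rec}, \eqref{eq:beta} and $X_{i-1}v=0$. The second then follows from $\omega(X_i)=0$. Using $c\beta_j=0$ and $c\,\dd\beta_j=0$ for $j<i-1$, we obtain
\[
\begin{aligned}
0=L_{X_i}\omega&=(X_ic)\,\dd x+c\,\dd(X_ix)\\
&=(X_ic)\,\dd x+c\,\dd\beta_{i-1}\,.
\end{aligned}
\]
The last term lies in $\Span{\dd v,\dd\dot v,\ldots}$, so the two terms vanish separately. This gives the third identity, as well as $X_ic=0$.

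Finally, $c\,\dd\beta_0=0$ and \eqref{eq:Ab} yield
\[
\textstyle\sum_{l=1}^n(M+l)\,c_l\,v_\alpha^{M+l-1}=0\,,\quad\alpha=1,\ldots,m-1\,.
\]
Apply the formal flow of $X_i$ at any point. It maps $c$ to a nonzero constant row. The image of $v_\alpha$ is therefore a root of a nonzero real polynomial, and hence a constant series. Thus $X_iv=0$, and \eqref{eq:ind} is proven.

We have found a nonzero row $c$ of order at most $Q$ which annihilates $\beta_0,\ldots,\beta_{K-1}$. Lemma~\ref{lem:span} forces $K\leq p(Q+2p)$, and hence
\[
S\leq2(p+1)Q+4p^2+1\,.
\]
This inequality also holds if $S<2Q$. With $Q\leq3m(q+1)-1$ and $p\geq2$, we conclude from \eqref{eq:kappaS} that
\begin{equation}\label{eq:final}
\begin{aligned}
\kappa_S&\leq4p^2+(6p+8)\,m(q+1)\\
&\leq4p^2+10m(q+1)p\,.
\end{aligned}
\end{equation}
The bound \eqref{eq:bound} now follows from \eqref{eq:delta}.\hfill$\square$

\begin{remark}
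By \eqref{eq:kappa}, the right-hand side of \eqref{eq:final} also bounds the number of independent functions of $x$ which can be expressed by $y$ and any number of its derivatives. For a flat output this number is $n$.
\end{remark}

\begin{remark}
The theorem limits partial linearization by dynamic extension. Perform $q$ one-fold prolongations, each preceded by an arbitrary invertible static feedback. Suppose that a further static feedback and a change of coordinates turn the result into $m$ integrator chains together with $d$ remaining state equations. The top variables of the chains form an invertible output of order at most $q$ and of defect $d$. Hence $d$ satisfies \eqref{eq:bound}.
\end{remark}

\begin{remark}
Prolonging $v$ once gives a polynomial control-affine flat system with $n+m-1$ states. Its outputs of order at most $q$ are outputs of \eqref{eq:class} of order at most $q+1$, with the same defect. So \eqref{eq:bound} holds for this system with $q+1$ in place of $q$.
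\end{remark}

\section{CONCLUSIONS}

For any fixed number $m\geq2$ of inputs and any fixed order, there are flat systems whose invertible outputs of that order all leave, at generic points, internal dynamics of dimension $n-O(\log^2n)$. By Proposition~\ref{prop:upper} below, the order $\log^2n$ cannot be lowered within the generically controllable systems of the form \eqref{eq:class}. We do not know whether it can be lowered with other flat systems. In particular, it is open whether every flat two-input system has an $(x,u)$-output for which $n-\delta$ exceeds a bound that tends to infinity with $n$.

\section*{APPENDIX}

\subsection*{A. Flatness of the Example}

\begin{lemma}\label{lem:linear}
Consider any smooth system \eqref{eq:class}. Let $c$ be a row of functions of $v,\dot v,\ldots$ such that, on an open set, $c\beta_j=0$ for $j\leq\rho-2$ and $c\beta_{\rho-1}\neq0$. Then $y=(v,cx)$ is invertible there and has the defect $n-\rho$. If $\rho=n$, it is a flat output.
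\end{lemma}
\textit{Proof.} Define rows $c^0=c$ and $c^{j+1}=Dc^j+c^jA$. From
\[
D(c^j\beta_i)=c^{j+1}\beta_i-c^j\beta_{i+1}
\]
we get $c^j\beta_i=c\beta_{i+j}$ for $i+j\leq\rho-1$, by induction on $j$. The matrix $(c^j\beta_i)_{0\leq i,j<\rho}$ is thus anti-triangular and invertible, so $c^0,\ldots,c^{\rho-1}$ are independent. Furthermore,
\begin{align*}
y_m^{(j)}&=c^jx+h_j\qquad(j<\rho)\,,\\
y_m^{(\rho)}&=c^\rho x+h_\rho+(c\beta_{\rho-1})w\,,
\end{align*}
where the $h_j$ depend on $v,\dot v,\ldots$ only. Hence $y,\dot y,\ldots$ together with $n-\rho$ suitable components of $x$ are local coordinates.\hfill$\square$

\textit{Proof of Theorem~\ref{thm:main}(a).} By Lemma~\ref{lem:linear},
\[
y=\big(v,\ \det(\beta_0,\ldots,\beta_{n-2},x)\big)
\]
is a flat output wherever the polynomial $\Delta=\det(\beta_0,\ldots,\beta_{n-1})$ is nonzero. It remains to find an equilibrium with $\Delta\neq0$.

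Take the constant input $v=(v_1,0,\ldots,0)$, for which $\beta_j=A^jb$. The matrix $v_1^{-M-1}A$ is lower triangular and tends to $\mathrm{diag}(1,\ldots,n)$ as $v_1\to\infty$. Its $l$-th left eigenvector can be normalized to have the $l$-th entry one. Its later entries are then zero and its earlier entries tend to zero, so its product with $b$ is $v_1^{M+l}(1+o(1))$. For large $v_1$, no left eigenvector of $A$ annihilates $b$, and therefore $\Delta\neq0$. Since $A$ is invertible, $w=0$ and $x=-A^{-1}a$ give an equilibrium.\hfill$\square$

\subsection*{B. Sharpness of the Bound}

Since $\Delta$ is a nonzero polynomial in our example, the following result contains Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:upper}
Let $n>m\geq2$. Every smooth system \eqref{eq:class} with $\Delta\neq0$ on a dense set has, near generic points, an $(x,u)$-output of defect less than $n-(\ln n)^2/(9m)$.
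\end{proposition}
\textit{Proof.} Give $v_\alpha^{(l)}$ the weight $l$. By \eqref{eq:beta}, $\beta_j$ is a polynomial in $\dot v,\ddot v,\ldots$ of weight at most $j$, with coefficients depending on $v$. Let $P(k)$ be the number of monomials of weight at most $k$. We use the standard estimate for partition numbers, cf.\ \cite[Ch.~14]{Apostol}. For $\theta>0$,
\[
-\sum_{l\geq1}\ln(1-\mathrm e^{-\theta l})=\sum_{j\geq1}\frac1{j(\mathrm e^{\theta j}-1)}\leq\frac{\pi^2}{6\theta}\,,
\]
and therefore
\[
P(k)\leq \mathrm e^{\theta k}\prod_{l\geq1}(1-\mathrm e^{-\theta l})^{1-m}\leq \mathrm e^{\theta k+(m-1)\pi^2/(6\theta)}\,.
\]
Taking the infimum over $\theta$ gives $\ln P(k)\leq\pi\sqrt{2(m-1)k/3}$. Since $\ln(k+1)\leq\sqrt k$ and $1+2\pi^2/3<9$, the Cauchy--Schwarz inequality yields
\[
(k+1)P(k)<\exp\big(3\sqrt{mk}\,\big)\qquad(k\geq1)\,.
\]
For $k=\lfloor(\ln n)^2/(9m)\rfloor$, we thus have $(k+1)P(k)<n$, also if $k=0$. The polynomials $\beta_0,\ldots,\beta_k$ then have fewer than $n$ coefficient vectors in total. Near a generic point, these are annihilated by a smooth nonzero row $c(v)$. As $\Delta\neq0$, Lemma~\ref{lem:linear} applies generically with some $\rho$ satisfying $k+2\leq\rho\leq n$.\hfill$\square$

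\subsection*{C. Proof of Lemma~\ref{lem:a}}

Let $\mathcal A$ be the space of polynomial maps $\R^{m-1}\to\R^n$ of degree at most $L$, where $L>n+mn+m$. After a reparametrization, a formal curve with $v'(0)\neq0$ satisfies $v_\alpha(\tau)=v_\alpha(0)+\tau$ for some $\alpha$. For fixed $\alpha$, the data consisting of $x$, $C$ and the $L$-jet of such a curve form a manifold of dimension $n+mn+m+(m-1)L$.

If $Cf(x,u(\tau))$ is constant, its coefficients of $\tau,\ldots,\tau^L$ vanish. For fixed data, these are $mL$ independent affine conditions on $a\in\mathcal A$. Indeed, adding $(v_\alpha-v_\alpha(0))^j\bar a$ with $\bar a\in\R^n$ to $a$ adds $\tau^jC\bar a$ to the series, and $C$ is surjective. The pairs of $a$ and data which satisfy the conditions thus form a manifold of dimension
\[
\dim\mathcal A+n+mn+m-L<\dim\mathcal A\,.
\]
Its projection to $\mathcal A$ has measure zero. As there are finitely many $\alpha$, almost every $a\in\mathcal A$ has the required property.

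Now let $m=2$, and let $a$ and $L$ be as in the statement of the lemma. Suppose that the rows $c^1,c^2$ of $C$ satisfy $c^if(x,u(\tau))=k_i$ with constants $k_i$. Eliminating $w(\tau)$ gives
\[
\big(c^1(a+Ax)-k_1\big)\,c^2b=\big(c^2(a+Ax)-k_2\big)\,c^1b\,.
\]
Since $v(\tau)$ is nonconstant, this is an identity of polynomials in $v$. The vector $b$ and the terms not involving $a$ have degree at most $2M+n+1<L$. Comparing the terms with degrees in $[lL,(l+1)L)$ gives $(c^1_lc^2-c^2_lc^1)b=0$ for $l=1,\ldots,n$. The components of $b$ are linearly independent polynomials, so $c^1_lc^2=c^2_lc^1$ for all $l$. This contradicts $\mathrm{rank}\,C=2$.\hfill$\square$

\end{document}
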